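# An entropy correction for the online Benjamini–Hochberg procedure under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arbitrary dependence can inflate the false discovery rate (FDR) of the Benjamini–Hochberg (BH) procedure on $K$ hypotheses by the harmonic number $\ell_K$. The online BH procedure tests an infinite stream with weights $\gamma$, and was therefore thought to have no guarantee under arbitrary dependence. We ask what happens for the one weight sequence that an analyst actually uses. We show that $\ell_K$ is replaced by a constant $\ell(\gamma)$ that exceeds the Shannon entropy of $\gamma$ by at least $\log(e-1)\approx0.54$ and at most $1$. Both bounds are attained. The worst-case FDR at level $\alpha$ is the same at fixed and at stopping times, and it is below one if and only if $\alpha\ell(\gamma)<1$. We give a formula for it that is exact for geometric and polynomial weights, and correct to within $\alpha$ for all weights. The proofs also yield a trimmed online BH procedure that is valid under arbitrary dependence with a correction factor of at most one plus the entropy.

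## 1 Introduction

Consider hypotheses $H_1,H_2,\ldots$ that arrive one at a time with p-values $P_1,P_2,\ldots$. Fix a level $\alpha\in(0,1)$ and weights $\gamma_1\ge\gamma_2\ge\ldots\ge0$ with sum one. At time $t$, the online BH procedure of Fischer, Xu and Ramdas [3] rejects
$$R_t=\{i\le t:P_i\le k_t^*\alpha\gamma_i\},\qquad k_t^*=\max\Big\{k\in\{0,\ldots,t\}:\sum_{i\le t}\mathbb 1\{P_i\le k\alpha\gamma_i\}\ge k\Big\}.$$
These sets are nested, so this is an online accept-to-reject (ARC) procedure. For $\gamma_1=\ldots=\gamma_K=1/K$, the set $R_K$ is the output of the BH procedure.

### 1.1 Online BH with fixed weights

Under arbitrary dependence, [3, Section 3.4] bounds the error of online BH up to time $K$ by $\alpha\ell_K$, where $\ell_K=\sum_{k\le K}1/k$. It then concludes that no bound below one is possible for an infinite stream, because the FDR of BH can equal one when $K$ is large.

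That argument chooses the weights after the level, so it shows that no bound holds uniformly over the weights. But an analyst fixes a single sequence, such as $\gamma_t=1/(t(t+1))$, and is then free to lower $\alpha$. This raises the following question.

*For which weights does online BH have a guarantee under arbitrary dependence, and what takes the place of $\ell_K$?*

### 1.2 Problem setup

A *model* consists of a set $I_0\subseteq\mathbb N$ of true hypotheses and a joint law of the p-values with $\mathbb P(P_i\le x)\le x$ for all $i\in I_0$ and $x\in[0,1]$. "Worst case" refers to the supremum over all models. With $\mathrm{FDP}(R)=|R\cap I_0|/(|R|\vee1)$, the error rates of interest are
$$\begin{aligned}\mathrm{OnlineFDR}&=\sup_t\mathbb E[\mathrm{FDP}(R_t)],\\ \mathrm{StopFDR}&=\sup_\tau\mathbb E[\mathrm{FDP}(R_\tau)],\\ \mathrm{SupFDR}&=\mathbb E\big[\sup_t\mathrm{FDP}(R_t)\big],\end{aligned}$$
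where $\tau$ ranges over stopping times. Each is at most the next.

A finite set $R$ is *self-consistent at level* $a>0$ if $P_i\le a\gamma_i|R|$ for all $i\in R$. Let $\mathcal R(a)$ be the family of these sets. The set $R_t$ has size $k_t^*$, belongs to $\mathcal R(\alpha)$, and contains every member of $\mathcal R(\alpha)$ that lies in $\{1,\ldots,t\}$. Define
$$V(\alpha)=\sup_{\text{models}}\mathbb E\Big[\sup_{R\in\mathcal R(\alpha)}\mathrm{FDP}(R)\Big].$$

The weights enter through
$$\mathrm{Ent}(\gamma)=\sum_i\gamma_i\log\frac1{\gamma_i},\qquad \Gamma(n)=\sum_{i>n}\gamma_i,\qquad G(u)=\sum_i\min(\gamma_i,u).$$
We extend $\Gamma$ to $[0,\infty)$ by linear interpolation. Logarithms are natural, and $0\cdot\infty=0$.

We call $\gamma$ *regular* if
$$J_i^*=\lfloor\Gamma(i-1)/\gamma_i\rfloor$$
is nondecreasing over the indices with $\gamma_i>0$. Since $\Gamma(i-1)/\gamma_i=\sum_{d\ge0}\gamma_{i+d}/\gamma_i$, positive weights are regular whenever $\gamma_{i+1}/\gamma_i$ is nondecreasing. This includes geometric weights, $\gamma_t\propto t^{-a}$ and $\gamma_t=1/(t(t+1))$.

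### 1.3 Our contributions

We first show that the worst-case error of online BH under the global null is $\min(1,\alpha\ell(\gamma))$ for a constant $\ell(\gamma)$ (Section 2). Our main result (Section 3) is that
$$\mathrm{Ent}(\gamma)+\log(e-1)\le\ell(\gamma)\le\mathrm{Ent}(\gamma)+1,$$
and that neither constant can be improved. For regular weights we compute $\ell(\gamma)$ exactly (Table 1). The upper bound comes from a new ARC procedure, which is optimal in the sense of Remark 2.

| Weights | $\mathrm{Ent}(\gamma)$ | $\ell(\gamma)$ |
|---|---|---|
| $\gamma_t=1/K$ for $t\le K$ | $\log K$ | $\ell_K$ (Hommel [6]) |
| $\gamma_t=1/(t(t+1))$ | $2.05$ | $1+\pi^2/6\approx2.64$ |
| $\gamma_t=0.01\cdot0.99^{t-1}$, used in [3] | $5.60$ | $1+\ell_{99}\approx6.18$ |
| $\gamma_t\propto1/((t+1)\log^2(t+1))$ | $\infty$ | $\infty$ |

*Table 1: The inflation factor under the global null for several weight sequences.*

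We then allow false hypotheses (Section 4). The worst-case OnlineFDR, StopFDR and SupFDR all equal $V(\alpha)$. If the entropy is infinite, then $V(\alpha)=1$ at every level. Otherwise $V(\alpha)\to0$ as $\alpha\to0$. We determine $V(\alpha)$ exactly for regular weights and to within $\alpha$ for all weights. For all weights of finite entropy, we also determine it up to $o(\alpha)$ as $\alpha\to0$.

## 2 Least favorable distributions

We begin by rewriting the worst case as a linear program.

**Definition 1.** A *plan* is a nonnegative function $w$ on the pairs $(k,S)$ with $k\in\mathbb N$, $S\subset\mathbb N$ and $|S|\le k$, such that
$$\sum_{h\le k}\ \sum_{S\ni i}w(h,S)\le k\gamma_i\qquad\text{for all }i,k.\tag{1}$$
Its *mass* is $|w|=\sum w(k,S)$ and its *value* is $v(w)=\sum w(k,S)|S|/k$. It is *full* if $w(k,S)>0$ implies $|S|=k$. The *weighted Hommel constant* $\ell(\gamma)$ is the supremum of $|w|$ over full plans.

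One should read $\alpha w(k,S)$ as the probability of making $k$ rejections, of which the false ones are $S$.

**Lemma 2.1.**

(i) In any model, let $R$ be a random member of $\mathcal R(a)$. Then $w(k,S)=\mathbb P(|R|=k,\ R\cap I_0=S)/a$ is a plan.

(ii) Let $w$ be a finitely supported plan with $\alpha|w|\le1$. There are a model, a fixed time $T$, and disjoint events of probabilities $\alpha w(k,S)$ on which online BH has $\mathrm{FDP}(R_T)\ge|S|/k$. If $w$ is full, one can take $I_0=\mathbb N$.

*Proof.* (i) For $i\in I_0$, the event $\{i\in R,\ |R|\le k\}$ implies $P_i\le ka\gamma_i$. This gives (1).

(ii) Let $A$ be the union of the sets $S$ in the support of $w$, and let $L$ be the largest $k$ in the support. Choose a set $B$ of $L$ indices outside $A$ whose weights are below $(1-\alpha)/(|A|+L)$. Put $I_0=\mathbb N\setminus B$ and $T=\max(A\cup B)$.

Draw $(k,S)$ with probability $\alpha w(k,S)$. Set $P_i=\min(1,k\alpha\gamma_i)$ for $i\in S$, and $P_i=0$ for the first $k-|S|$ elements of $B$. Set all other p-values to one. If no pair is drawn, all p-values are one.

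For $i\in A$ we have $\gamma_i>0$ by (1). For $x<1$, (1) also gives $\mathbb P(P_i\le x)\le\alpha\lfloor x/(\alpha\gamma_i)\rfloor\gamma_i\le x$. Hence we have defined a model.

The $k$ selected hypotheses form a self-consistent set, so they lie in $R_T$. At most $\alpha k_T^*$ indices satisfy $k_T^*\alpha\gamma_i\ge1$, so $k_T^*\le|A|+L+\alpha k_T^*$. By the choice of $B$, no element of $B$ with p-value one is rejected. Thus $R_T$ contains exactly $k-|S|$ false hypotheses and at least $|S|$ true ones. For a full plan, the set $B$ is not needed. ∎

**Proposition 2.2.** The worst-case OnlineFDR, StopFDR and SupFDR of online BH all equal
$$V(\alpha)=\sup\{\alpha v(w):w\text{ is a plan with }\alpha|w|\le1\}.$$
If only models with $I_0=\mathbb N$ are allowed, they all equal $\min(1,\alpha\ell(\gamma))$. Moreover, in every model and for every $a>0$,
$$\mathbb P\big(\text{some nonempty subset of }I_0\text{ is in }\mathcal R(a)\big)\le a\,\ell(\gamma).\tag{2}$$

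*Proof.* A plan remains a plan when it is scaled down or restricted to finitely many pairs. Lemma 2.1(ii) therefore gives both lower bounds for the OnlineFDR.

For the upper bound on $V(\alpha)$, apply Lemma 2.1(i) to a self-consistent subset of $\{1,\ldots,t\}$ with maximal FDP. Its expected FDP is $\alpha v(w)$, and $\alpha|w|\le1$. Then let $t\to\infty$ and use monotone convergence.

For (2), fix an enumeration of the finite sets. Let $R$ be the first nonempty subset of $I_0$ in $\mathcal R(a)$, with $R=\emptyset$ if there is none. The resulting plan is full and $a|w|=\mathbb P(R\ne\emptyset)$. Taking $a=\alpha$ gives the upper bound for $I_0=\mathbb N$. ∎

In particular, $\ell(\gamma)$ is the smallest factor by which the weighted Simes statistic $\inf_{R\neq\emptyset}\max_{i\in R}P_i/(\gamma_i|R|)$ must be multiplied to be a p-value under arbitrary dependence.

*Remark 1.* The order of arrival plays no role in Proposition 2.2. Our results on online BH therefore apply to positive weights in any order, after sorting them.

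We use one tool for lower bounds and one for upper bounds. The first is Madow's systematic sampling [10].

**Lemma 2.3.** For any $u_1,u_2,\ldots\ge0$ there is a plan with mass $\sum_ku_k$ and value $\sum_k\min(u_k,G(u_k)/k)$. It is full if $G(u_k)\ge ku_k$ for all $k$.

*Proof.* Fix $k$ with $u_k>0$. Choose $0\le\pi_i\le\min(1,\gamma_i/u_k)$ with $\sum_i\pi_i=\min(k,G(u_k)/u_k)$. Starting at zero, lay down consecutive half-open intervals of lengths $\pi_i$. For $U$ uniform on $(0,1)$, let $S_k$ be the set of indices whose interval meets $U+\mathbb Z$.

Then $\mathbb P(i\in S_k)=\pi_i$ and $|S_k|\le k$, with equality if $\sum_i\pi_i=k$. Set $w(k,S)=u_k\mathbb P(S_k=S)$. Since $\sum_{S\ni i}w(k,S)=u_k\pi_i\le\gamma_i$ for each $k$, condition (1) holds. ∎

The second tool is the summation by parts behind the bounds of [6] and [1]. Let $Q_i=\min\{k\ge1:P_i\le k\alpha\gamma_i\}$, with $\min\emptyset=\infty$. Note that $Q_i\le|R|$ whenever $i\in R\in\mathcal R(\alpha)$.

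**Lemma 2.4.** Let $i\in I_0$, and let $y\ge0$ be nonincreasing on $\mathbb N$, with $y(\infty)=0$. Then $\mathbb E[y(Q_i)]\le\alpha\gamma_i\sum_ky(k)$.

*Proof.* If $\gamma_i=0$, then $Q_i=\infty$ almost surely. Otherwise we may assume that the sum is finite. Then $\mathbb E[y(Q_i)]=\sum_k(y(k)-y(k+1))\,\mathbb P(Q_i\le k)$, and $\mathbb P(Q_i\le k)\le k\alpha\gamma_i$. ∎

## 3 The weighted Hommel constant

**Theorem 3.1.** For all weights,
$$\mathrm{Ent}(\gamma)+\log(e-1)\le\ell(\gamma)\le\mathrm{Ent}(\gamma)+1.$$
The lower bound is attained by $\gamma_t\propto e^{-t}$, and the upper bound by $\gamma=(1,0,0,\ldots)$. For regular weights,
$$\ell(\gamma)=\sum_{i:\gamma_i>0}\Big(\gamma_i\,\ell_{J_i^*}+\frac{\Gamma(i)}{J_i^*}\Big).\tag{3}$$

The next three subsections prove the lower bound, the upper bound and the exact statements.

### 3.1 A lower bound by the entropy

Define
$$m_k=\min_{n\in\{0,\ldots,k-1\}}\frac{\Gamma(n)}{k-n},\qquad n_k=\#\{i:\gamma_i>m_k\}.$$

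**Lemma 3.2.**

(a) For $u\ge0$, we have $G(u)\ge ku$ if and only if $u\le m_k$.

(b) The sequence $n_k$ is nondecreasing, $n_1=0$, $n_k\le k-1$ and $m_k=\Gamma(n_k)/(k-n_k)$.

(c) If $\gamma_i>0$, then $i\le n_k$ if and only if $k>J_i^*+i-1$.

*Proof.* We have $G(u)=\inf_{n\ge0}(nu+\Gamma(n))$. The inequality $nu+\Gamma(n)\ge ku$ is automatic for $n\ge k$, and it holds for all $n<k$ exactly when $u\le m_k$. This is (a).

By (a), $m_k$ is nonincreasing, so $n_k$ is nondecreasing. Also $m_1=1$, so $n_1=0$. The convex sequence $n\mapsto nm_k+\Gamma(n)$ has minimum $km_k$, attained at some $n<k$. Its increments are $m_k-\gamma_{n+1}$, so its smallest minimizer is $n_k$. This gives (b).

Finally, $i\le n_k$ means $\gamma_i>m_k$, which by (a) means $G(\gamma_i)<k\gamma_i$. Since $G(\gamma_i)=(i-1)\gamma_i+\Gamma(i-1)$, (c) follows. ∎

**Proposition 3.3.** $\ell(\gamma)\ge\sum_km_k\ge\mathrm{Ent}(\gamma)+\log(e-1)$.

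*Proof.* The first inequality is Lemma 2.3 with $u_k=m_k$. For the second, put $j_k=k-n_k\ge1$. For $\gamma_i>0$, let
$$L_i=\sum_{k:\,n_k<i}\frac1{j_k},$$
which is a finite sum by Lemma 3.2(c). By Lemma 3.2(b), $\sum_km_k=\sum_i\gamma_iL_i$. We claim that the $L_i$ satisfy a Kraft-type inequality:
$$\sum_{i:\gamma_i>0}e^{-L_i}\le\kappa:=\frac1{e-1}.\tag{4}$$

First, for all integers $j\ge1$,
$$(j+\kappa)e^{-1/j}\le j-1+\kappa.\tag{5}$$
For $j=1$ this is an equality. For $j\ge2$ it follows from $\log(b/a)\le(b-a)/\sqrt{ab}$ for $b>a>0$, because
$$(j+\kappa)(j-1+\kappa)=j^2+(2\kappa-1)j-\kappa(1-\kappa)\ge j^2.$$
The last step uses $2(2\kappa-1)>1/4\ge\kappa(1-\kappa)$.

Now let $z_k=\exp(-\sum_{h\le k}1/j_h)$, with $z_0=1$, and let $\Psi_k=(j_k-1+\kappa)z_{k-1}\ge0$. The indices $n_k<i\le n_{k+1}$ have $e^{-L_i}=z_k$, and there are $j_k+1-j_{k+1}$ of them. By (5), their contribution to (4) is
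$$(j_k+\kappa)z_k-\Psi_{k+1}\le\Psi_k-\Psi_{k+1}.$$
Summing over $k$ gives at most $\Psi_1=\kappa$, which proves (4).

The numbers $e^{-L_i}/\kappa$ thus sum to at most one. Gibbs' inequality gives $\mathrm{Ent}(\gamma)\le\sum_i\gamma_i(L_i+\log\kappa)$, also when the entropy is infinite. ∎

### 3.2 The trimmed online BH procedure

Let $J=(J_i)$ be a nondecreasing sequence of positive integers, indexed by the $i$ with $\gamma_i>0$. Put $M_i=J_i+i-1$, and $M_i=\infty$ if $\gamma_i=0$. The *trimmed online BH procedure* rejects
$$R_t^J=\{i\in R_t:Q_i\le M_i\}.$$
That is, it runs online BH but withholds the discovery $H_i$ if $P_i>\alpha\gamma_iM_i$. Withheld hypotheses still count towards $k_t^*$. The sets $R_t^J$ are nested, so this is an online ARC procedure.

**Proposition 3.4.** The set $R_t^J$ is nonempty whenever $R_t$ is. In every model, trimmed online BH has $\mathrm{SupFDR}\le\alpha c(J)$, where
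$$c(J)=\sum_{i:\gamma_i>0}\Big(\gamma_i\,\ell_{J_i}+\frac{\Gamma(i)}{J_i}\Big).$$
Consequently $\ell(\gamma)\le c(J)$.

*Proof.* Let $n(k)=\#\{i:M_i<k\}$ and $j(k)=k-n(k)$, so that $j(1)=1$. The finite $M_i$ are strictly increasing. Hence $j(k+1)=j(k)$ if $k$ is one of them, and $j(k+1)=j(k)+1$ otherwise. Also $j(M_i)=J_i$.

Suppose $|R_t|=k\ge1$. A withheld index satisfies $M_i<Q_i\le k$. Therefore $|R_t^J|\ge j(k)\ge j(Q_i)\ge1$ for every $i\in R_t$. This proves the first claim and shows that
$$\sup_t\mathrm{FDP}(R_t^J)\le\sum_{i\in I_0}\frac{\mathbb 1\{Q_i\le M_i\}}{j(Q_i)},$$
where terms with $Q_i=\infty$ are zero. By Lemma 2.4, the SupFDR is at most $\alpha$ times
$$\sum_i\gamma_i\sum_{k\le M_i}\frac1{j(k)}=\sum_k\frac{\Gamma(n(k))}{k-n(k)}.\tag{6}$$

As $k$ runs from $1$ to $M_i$, the function $j$ takes each of the values $1,\ldots,J_i$, and it repeats the value $J_h$ once for each $h<i$. The inner sum is therefore $\ell_{J_i}+\sum_{h<i}1/J_h$, so (6) equals $c(J)$.

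If $I_0=\mathbb N$, the trimmed and untrimmed procedures have the same FDP. Proposition 2.2 gives $\min(1,\alpha\ell(\gamma))\le\alpha c(J)$ for all $\alpha$, and small $\alpha$ yields the last claim. ∎

**Proposition 3.5.** There is a choice of $J$ with $c(J)\le\mathrm{Ent}(\gamma)+1$ and $\gamma_iM_i\ge1/4$ whenever $\gamma_i>0$.

*Proof.* We round $1/(2\gamma_i)$ at random. For a single uniform variable $U$ on $(0,1)$, let $\theta_j=U/j+(1-U)/(j+1)$ and
$$J_i=1+\#\{j\ge1:2\gamma_i<\theta_j\}.$$
This is nondecreasing in $i$.

Suppose $2\gamma_i\in[1/(j+1),1/j)$. Then $J_i=j+1$ with probability $j(j+1)(1/j-2\gamma_i)$, and $J_i=j$ otherwise. Hence $\gamma_iJ_i\ge1/4$ and $\mathbb E[1/J_i]=2\gamma_i$. Moreover,
$$\mathbb E[\ell_{J_i}]=\ell_j+1-2j\gamma_i\le\log(2j+1)+1-2j\gamma_i\le\log(1/\gamma_i)+\gamma_i.$$
The first inequality uses $1/h\le\int_{h-1/2}^{h+1/2}dx/x$. The second is $\log z\le z-1$ at $z=(2j+1)\gamma_i$.

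If $2\gamma_i\ge1$, then $J_i=1$. The bounds $\gamma_iJ_i\ge1/4$, $1/J_i\le2\gamma_i$ and $\ell_{J_i}\le\log(1/\gamma_i)+\gamma_i$ then hold directly. Summing over $i$,
$$\mathbb E[c(J)]\le\mathrm{Ent}(\gamma)+\sum_i\gamma_i^2+2\sum_i\gamma_i\Gamma(i)=\mathrm{Ent}(\gamma)+1.$$
Some value of $U$ does at least as well as the average. ∎

Propositions 3.4 and 3.5 give the upper bound in Theorem 3.1. With this choice of $J$, trimming only withholds p-values above $\alpha/4$. Of $k$ discoveries it withholds at most $\#\{i:\gamma_i>1/(4k)\}=o(k)$.

### 3.3 Regular weights

For regular weights we may take $J=J^*$. Lemma 3.2(c) then says that $n(k)=n_k$. By (6), Lemma 3.2(b) and Propositions 3.3 and 3.4,
$$c(J^*)=\sum_km_k\le\ell(\gamma)\le c(J^*).$$
This proves (3). It also shows that $k-n_k=j(k)$ is nondecreasing for regular weights, which we need in Section 4.

For $\gamma_t=(1-q)q^{t-1}$, all $J_i^*$ equal $J=\lfloor1/(1-q)\rfloor$, and (3) becomes
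$$\ell(\gamma)=\ell_J+\frac{q}{(1-q)J}.$$
At $q=1/e$ this is $e/(e-1)$, while $\mathrm{Ent}(\gamma)=e/(e-1)-\log(e-1)$. For $\gamma=(1,0,\ldots)$, (3) gives $\ell(\gamma)=1$ and the entropy is zero. This completes the proof of Theorem 3.1. ∎

*Example 1.* For $\gamma_t=1/(t(t+1))$ we have $\Gamma(i)=1/(i+1)$ and $J_i^*=i+1$. Since $\sum_i\gamma_i\ell_{i+1}=1+\sum_{j\ge2}\Gamma(j-2)/j=2$, we obtain
$$\ell(\gamma)=2+\sum_{i\ge1}(i+1)^{-2}=1+\pi^2/6.$$

*Remark 2.* Trimmed online BH run at level $\alpha=\delta/c(J)$ controls the SupFDR at a target $\delta<1$. Conversely, consider any procedure that has made a rejection whenever online BH at level $\alpha$ has. By Proposition 2.2, it can control the OnlineFDR at $\delta$ only if $\alpha\le\delta/\ell(\gamma)$. Among such procedures, the factor $c(J^*)$ is therefore optimal for regular weights. For all weights of finite entropy, the factor from Proposition 3.5 is within $1-\log(e-1)<0.46$ of optimal.

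## 4 The SupFDR of online BH under arbitrary dependence

For BH with $K$ equal weights, the worst-case FDR coincides with the worst-case error under the global null. In a stream, false hypotheses of negligible weight can increase the error further. We now determine by how much.

### 4.1 When control is possible

**Theorem 4.1.**

(i) $V(\alpha)<1$ if and only if $\alpha\ell(\gamma)<1$. In particular, if $\mathrm{Ent}(\gamma)=\infty$, then $V(\alpha)=1$ for all $\alpha$.

(ii) $V(\alpha)\le\alpha\big(1+\log(1/\alpha)+\mathrm{Ent}(\gamma)\big)$.

(iii) For every $r\in\mathbb N$, the worst-case value of $\mathbb P(\sup_t\mathrm{FDP}(R_t)\ge1/r)$ is $\min(1,r\alpha\ell(\gamma))$.

*Proof.* We use the linking argument of Su [12]. If $R\in\mathcal R(\alpha)$ has $\mathrm{FDP}(R)\ge x'>0$, then $R\cap I_0$ is a nonempty member of $\mathcal R(\alpha/x')$. Applying (2) and letting $x'\uparrow x$ gives
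$$\mathbb P\Big(\sup_{R\in\mathcal R(\alpha)}\mathrm{FDP}(R)\ge x\Big)\le\min(1,\alpha\ell(\gamma)/x).\tag{7}$$
If $\alpha\ell(\gamma)<1$, the integral of the right side over $(0,1)$ is below one. If $\alpha\ell(\gamma)\ge1$, the global null gives $V(\alpha)=1$. This proves (i).

For (ii), every $R\in\mathcal R(\alpha)$ almost surely satisfies $\mathrm{FDP}(R)\le\sum_{i\in I_0}\min(1,\alpha\gamma_i/P_i)$. The $i$th term has mean at most $\alpha\gamma_i(1+\log(1/(\alpha\gamma_i)))$.

The upper bound in (iii) is (7). For the lower bound, let $w$ be a full plan. Then $w'(rk,S)=r\,w(k,S)$ defines a plan of mass $r|w|$, and each pair in its support has $|S|/(rk)=1/r$. Restrict and scale $w'$, and apply Lemma 2.1(ii). ∎

The bound in (ii) adds $\alpha\,\mathrm{Ent}(\gamma)$ to the SupFDR bound that [3] obtains under positive dependence. For $\gamma_t=1/(t(t+1))$ it is at most $\alpha(3.05+\log(1/\alpha))$. This is smaller than the bound $\alpha(3.18+\log(1/\alpha))$ that [3] obtains under negative dependence.

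The same dichotomy holds for LOND [7], the fully online procedure that rejects $H_t$ if $P_t$ is at most $\alpha\gamma_t$ times one plus the number of earlier rejections. The proof is in Appendix A.3.

**Proposition 4.2.** The SupFDR of LOND is at most $V(\alpha)$. If $\mathrm{Ent}(\gamma)=\infty$, its worst-case OnlineFDR equals one at every level.

### 4.2 A formula for the worst case

For $\lambda\in[0,1]$, put $s_k=\min(n_k,\lambda k)$ and define
$$C(\lambda)=\sum_{k\ge1}\frac{\Gamma(s_k)}{k-s_k},\qquad\Phi(\alpha)=\inf_{0\le\lambda\le1}\big\{\lambda+\alpha(1-\lambda)C(\lambda)\big\}.$$

**Theorem 4.3.** For all weights and all $\alpha\in(0,1)$,
$$\Phi(\alpha)\le V(\alpha)\le\Phi(\alpha)+\alpha.$$
For regular weights, $V(\alpha)=\Phi(\alpha)$.

Both upper bounds rest on the following lemma.

**Lemma 4.4.** Let $0\le\lambda<1$ and $0\le\sigma_k\le\lambda k$. If $\sigma_k$ and $k-\sigma_k$ are both nondecreasing, then
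$$V(\alpha)\le\lambda+\alpha(1-\lambda)\sum_k\frac{\Gamma(\sigma_k)}{k-\sigma_k}.$$

*Proof.* Let $b_i(s)=\min(1,(i-s)_+)$. Then $\sum_i\gamma_ib_i(s)=\Gamma(s)$ and $\sum_i(1-b_i(s))=s$. The function $y_i(k)=b_i(\sigma_k)/(k-\sigma_k)$ is nonincreasing in $k$.

Suppose $R\in\mathcal R(\alpha)$ has $k\ge1$ elements, of which $f$ lie in $I_0$. Then
$$\sum_{i\in I_0}y_i(Q_i)\ge\sum_{i\in R\cap I_0}y_i(k)\ge\frac{f-\sigma_k}{k-\sigma_k}\ge\frac{f-\lambda k}{k-\lambda k}.$$
The last step holds because $(f-s)/(k-s)$ is nonincreasing in $s<k$. Hence
$$\sup_{R\in\mathcal R(\alpha)}\mathrm{FDP}(R)\le\lambda+(1-\lambda)\sum_{i\in I_0}y_i(Q_i),$$
and Lemma 2.4 gives the claim. ∎

*Proof of Theorem 4.3.* For the lower bound, let $f_k(u)=\min(u,G(u)/k)$ and
$$F(b)=\sup\Big\{\sum_kf_k(u_k):u_k\ge0,\ \sum_ku_k\le b\Big\}.$$
By Lemma 2.3 and Proposition 2.2, $V(\alpha)\ge\alpha F(1/\alpha)$. Each $f_k$ is concave, so $F$ is concave. It is also nondecreasing, with $0\le F(b)\le b$. It therefore has a supergradient $\lambda\in[0,1]$ at $1/\alpha$. For every finitely supported $(u_k)$, this gives
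$$V(\alpha)\ge\alpha F(1/\alpha)\ge\lambda+\alpha\sum_k\big(f_k(u_k)-\lambda u_k\big).\tag{8}$$

For each $k$ we can make the summand equal to $(1-\lambda)\Gamma(s_k)/(k-s_k)$:

- If $n_k\le\lambda k$, take $u_k=m_k$. By Lemma 3.2, the summand is $(1-\lambda)m_k=(1-\lambda)\Gamma(n_k)/(k-n_k)$.
- If $\lambda k<n_k$, take $u_k=\gamma_{\lfloor\lambda k\rfloor+1}$. This exceeds $m_k$, so $f_k(u_k)=G(u_k)/k$. Since $G(u_k)=\lambda ku_k+\Gamma(\lambda k)$, the summand is $\Gamma(\lambda k)/k$.

Use these choices in (8) for $k\le N$, and let $N\to\infty$. This proves $V(\alpha)\ge\Phi(\alpha)$.

For the upper bounds, the case $\lambda=1$ is trivial. For regular weights, $s_k$ and $k-s_k=\max(k-n_k,(1-\lambda)k)$ are nondecreasing by Section 3.3. Lemma 4.4 with $\sigma_k=s_k$ then gives $V(\alpha)\le\Phi(\alpha)$.

For general weights, $k-s_k$ can decrease. Appendix A.1 constructs a sequence $\sigma_k$ that meets the conditions of Lemma 4.4 and has $\sum_k\Gamma(\sigma_k)/(k-\sigma_k)\le C(\lambda)+1$. This gives $V(\alpha)\le\Phi(\alpha)+\alpha$. ∎

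*Remark 3.* Equality can fail without regularity. For $\gamma=(2/5,2/5,1/5,0,\ldots)$ we have $C(3/4)=\sum_km_k=17/10$, so $\Phi(5/9)<1$. However, $w(1,\{i\})=\gamma_i$ and $w(2,\{1,2\})=w(3,\{1,2,3\})=2/5$ define a full plan of mass $9/5$, so $V(5/9)=1$.

### 4.3 Small levels

Shannon entropy locates the level at which control is lost. At small levels, the relevant quantity is instead the discrete layered entropy [9],
$$\Lambda(\gamma)=\sum_i\gamma_i\big(i\log i-(i-1)\log(i-1)\big).$$

**Theorem 4.5.** Let $c_{\mathrm E}\approx0.577$ be Euler's constant. If $\mathrm{Ent}(\gamma)<\infty$, then as $\alpha\to0$,
$$V(\alpha)=\alpha\big(\log(1/\alpha)+\Lambda(\gamma)+c_{\mathrm E}+o(1)\big).$$

The proof is in Appendix A.2 and does not require regularity.

## 5 Related literature

**Equal weights.** The factor $\ell_K$ is due to Hommel [6] for the Simes test and to Benjamini and Yekutieli [1] for BH. Guo and Rao [5] proved its sharpness for BH by optimizing over joint distributions, and Section 2 follows that viewpoint. Blanchard and Roquain [2] treated weighted self-consistent procedures through shape functions. Vovk, Wang and Wang [13] developed the duality between p-value merging and sums of calibrated p-values. Proposition 3.4 and Lemma 4.4 are explicit dual solutions of this kind.

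**Online testing.** Online BH is from [3] and is a special case of Fisher's TOAD algorithm [4]. Both papers obtain validity under arbitrary dependence by reshaping the thresholds. A common choice for LOND divides the $t$th threshold by $\ell_t$, and Xu, Fischer and Ramdas [14] recently improved that procedure by e-closure and donation. These works do not determine the worst case of the unmodified procedure for given weights. Trimming differs from reshaping because it leaves $k_t^*$ unchanged. We do not claim that it dominates the reshaped procedures.

**Entropy.** The closest earlier use of entropy that we know of is in harmonic analysis. A lemma of Stein and Weiss [11] states that if $g_i\ge0$ and $\mathbb P(g_i>s)\le1/s$ for all $s>0$, then $\mathbb P(\sum_i\gamma_ig_i>s)\le2(\mathrm{Ent}(\gamma)+2)/s$. See also Kalton [8] on the log-convexity of weak $L^1$. A nonempty set in $\mathcal R(\alpha)$ forces $\sum_i\gamma_i/P_i\ge1/\alpha$, so that lemma already implies $\ell(\gamma)\le2\,\mathrm{Ent}(\gamma)+4$. Theorem 4.1(ii) is an elementary calculation in the same spirit. What is new here are the matching lower bounds, the sharp constants, the exact formulas and the trimmed procedure. The functional $\Lambda$ goes back to Shannon and was named and studied by Li [9].

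## 6 Conclusion

Under arbitrary dependence, the error of online BH is governed by the entropy of its weights, whether or not the stream is finite. With finite entropy, any target SupFDR can be met by lowering the level. With infinite entropy, no level gives any guarantee. After trimming, dividing the level by $\mathrm{Ent}(\gamma)+1$ is enough.

For irregular weights, Proposition 2.2 gives the exact worst case as a linear program, but our explicit formula is only accurate to within $\alpha$. We do not know whether that program has a closed-form solution in general.

## Appendix A: Omitted proofs

### A.1 General weights in Theorem 4.3

Fix $\lambda<1$. The sequence $s_k=\min(n_k,\lambda k)$ is nondecreasing, and $s_k\le k-1$. Define
$$d_k=\max_{h\le k}(h-s_h),\qquad\sigma_k=k-d_k.$$
Then $0\le\sigma_k\le s_k\le\lambda k$, and $k-\sigma_k=d_k$ is nondecreasing. Also $\sigma_{k+1}=\min(\sigma_k+1,s_{k+1})\ge\sigma_k$. So the conditions of Lemma 4.4 hold.

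For $u>0$, let $A_u=\{k:\sigma_k<u\le s_k\}$. Since $d_k\ge k-s_k$,
$$\sum_k\frac{\Gamma(\sigma_k)}{d_k}\le C(\lambda)+\sum_k\frac{\Gamma(\sigma_k)-\Gamma(s_k)}{d_k}=C(\lambda)+\int_0^\infty\gamma_{\lceil u\rceil}\sum_{k\in A_u}\frac1{d_k}\,du.$$
As $\int_0^\infty\gamma_{\lceil u\rceil}\,du=1$, it suffices to show that $\sum_{k\in A_u}1/d_k\le1$.

Let $k\in A_u$. An index $h\le k$ that attains $d_k$ has $s_h=h-d_k\le\sigma_k<u$. Conversely, every $h$ with $s_h<u$ satisfies $h<k$. Hence $d_k$ equals $d:=\max\{h-s_h:s_h<u\}$, which does not depend on $k\in A_u$. Moreover,
$$u+1\le s_k+1\le k=\sigma_k+d<u+d.$$
So $A_u$ has at most $\lceil d-1\rceil\le d$ elements, and each contributes $1/d$. ∎

### A.2 Proof of Theorem 4.5

Let $X$ have density $x\mapsto\gamma_{\lceil x\rceil}$ on $(0,\infty)$, so that $\Gamma(s)=\mathbb P(X>s)$. Since $\gamma_i\le1/i$, we have $\sum_i\gamma_i\log i\le\mathrm{Ent}(\gamma)$. Hence $\log X$ is integrable, and direct integration gives $\mathbb E[\log X]=\Lambda(\gamma)-1$.

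For $\lambda\in(0,1)$, and with $\ell_0=0$, put
$$D(\lambda)=\sum_k\frac{\Gamma(\lambda k)}k=\mathbb E\big[\ell_{\lfloor X/\lambda\rfloor}\big].$$
The difference $\ell_{\lfloor X/\lambda\rfloor}-\log(X/\lambda)$ lies between $0$ and $1+|\log X|$, and it tends to $c_{\mathrm E}$ as $\lambda\to0$. By dominated convergence,
$$D(\lambda)=\log(1/\lambda)+\Lambda(\gamma)-1+c_{\mathrm E}+o(1).\tag{9}$$

Lemma 4.4 with $\lambda=\alpha$ and $\sigma_k=\alpha k$ gives $V(\alpha)\le\alpha+\alpha D(\alpha)$. With (9), this is the upper bound.

For the lower bound, note that $C(\lambda)\ge D(\lambda)$ term by term. The proof of Theorem 4.3 provides $\lambda=\lambda(\alpha)$ with
$$V(\alpha)\ge\lambda+\alpha(1-\lambda)C(\lambda).$$
Here $\lambda>0$ because $C(0)=\infty$, and $\lambda\le V(\alpha)\to0$. Since $\lambda D(\lambda)\to0$, (9) yields
$$V(\alpha)/\alpha\ge\lambda/\alpha+\log(1/\lambda)+\Lambda(\gamma)-1+c_{\mathrm E}+o(1).$$
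Finally, $\lambda/\alpha+\log(1/\lambda)\ge1+\log(1/\alpha)$. ∎

### A.3 Proof of Proposition 4.2

The rejection sets of LOND are self-consistent, which gives the first claim.

Suppose $\mathrm{Ent}(\gamma)=\infty$. Gibbs' inequality gives $\mathrm{Ent}(\gamma)\le\sum_i\gamma_i\log(i(i+1))$, so $\sum_i\gamma_i\log i=\infty$. Hence $\sum_k\Gamma(bk)/k=\sum_i\gamma_i\ell_{\lfloor(i-1)/b\rfloor}=\infty$ for every $b\in\mathbb N$.

Fix $r\in\mathbb N$, let $I_0$ be the even indices, and put $u_k=\Gamma((2r+3)k)/(2rk)$. Then
$$\sum_{i\text{ even},\ i>2k}\min(\gamma_i,u_k)\ge rk\,u_k.$$
This is clear if at least $rk$ of these weights are at least $u_k$. Otherwise all even $i>2k+2rk$ have $\gamma_i<u_k$, and their weights sum to at least $\Gamma(2k+2rk+1)/2\ge rk\,u_k$.

As in Lemma 2.3, there is thus a random set $S_k$ of $rk$ even indices above $2k$ with $\mathbb P(i\in S_k)\le\gamma_i/u_k$. Since $\sum_ku_k=\infty$, we can draw an integer $k$ from a distribution whose probabilities are at most $\alpha u_k$. Given $k$, draw $S_k$ and set

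- $P_i=0$ for the first $k-1$ odd indices,
- $P_i=k\alpha\gamma_i$ for $i\in S_k$,
- $P_i=1$ otherwise.

For each $k$, an even index $i$ is selected with probability at most $\alpha\gamma_i$. So the null p-values are valid.

LOND rejects all hypotheses in the first two groups. It rejects no others, because its threshold at time $t$ is at most $\alpha t\gamma_t<1$. Its FDP is therefore eventually equal to $rk/(rk+k-1)\ge r/(r+1)$. By bounded convergence, the OnlineFDR is at least $r/(r+1)$, and $r$ was arbitrary. ∎
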